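# Restarted Higher-Order Momentum for Optimization with Orthogonality Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** Siegel proved that Nesterov's iteration with a sufficient-decrease restart drives the gradient to zero for every $L$-smooth function that is bounded below. We replace the momentum step by corrected polynomial extrapolation of growing order. This gives a deterministic descent method that uses only function values and gradients, and that has the same guarantee on Euclidean space and on the Stiefel manifold. If the objective is also globally subanalytic, for example semialgebraic or real analytic on the Stiefel manifold, then the gradient norm after $t$ evaluations is $O(e^{-c\sqrt t})$ from every starting point. No convexity or nondegeneracy is assumed. The constants depend on the dimension and on the family of objectives, but not on the condition number. For objectives definable in an arbitrary o-minimal structure, the rate is faster than every power of $t$.

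**Key words.** Stiefel manifold, momentum, restart, non-convex optimization, o-minimal structures

**AMS subject classifications.** 65K05, 90C26, 90C30, 03C64

## 1. Introduction

Eigenvector computations, electronic structure models and compressed modes all lead to problems of the form
$$\min_{X^TX=I_k} f(X),\qquad X\in\mathbb R^{n\times k}. \tag{1.1}$$
These problems are non-convex, and their critical points may be badly conditioned or degenerate.

Siegel [1] adapted Nesterov's method [2] and the adaptive restart of O'Donoghue and Candès [3] to (1.1). His convergence theorem, stated on Euclidean space, says that the gradient tends to zero whenever the objective is $L$-smooth and bounded below. It states no rate. The scaling of the iteration count with the square root of the condition number is supported in [1] by experiments.

In this paper we change the momentum step and prove a global rate that does not involve the condition number. Our method retains the conclusion of Siegel's theorem for all $L$-smooth objectives. If $f$ is also globally subanalytic, it finds a feasible $X$ with $f(X)\le f(X_0)$ and gradient norm at most $\epsilon$ using
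$$C\log^2(2+L/\epsilon)$$
evaluations of $f$ and $\nabla f$ (Theorems 5.1 and 5.2). One constant $C$ serves a whole family of objectives, such as all polynomials of a given degree, and the method does not need to know the family. The constant is not explicit and depends on the dimension, so the result is theoretical.

For general non-convex functions, accelerated methods need about $\epsilon^{-7/4}$ evaluations when the Hessian is Lipschitz, and about $\epsilon^{-5/3}$ when the third derivative is Lipschitz [4, 5]. The first bound extends to manifolds [6], and both exponents are sharp among dimension-free bounds [7]. The closest results for our class of objectives are those of Josz [8] and Josz, Lai and Li [9]. They bound the smallest gradient norm by $o(1/t)$ for gradient descent and by $O(1/t)$ for the momentum method.

Rates derived from the Łojasiewicz inequality are in general only polynomial, even for the cubic Newton method [10, 11]. Local linear or nearly linear rates are known under a Polyak–Łojasiewicz inequality [12] or under fourth-order growth [13]. For an analytic objective one can also interpolate $f$ globally, with $O(\log^d(1/\epsilon))$ evaluations in dimension $d$. Our exponent is $2$ in every dimension, and we need neither a growth condition nor a continuous Hessian.

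Several ingredients of the method are known. Alternating descent with extrapolation along a valley is the ravine method of Gelfand and Tsetlin [14]. Polynomial predictors with Newton-type correctors come from numerical continuation [15]. Making the partial derivatives vanish one at a time by following curves is the strategy of [16]. Generic linear perturbations are a standard way to remove degeneracy [17], and our volume estimates follow Yomdin's quantitative Sard theory [18]. Logarithmically many analytic charts for semialgebraic curves appear in [19]. Our contribution is a restart scheme that combines these ideas, together with its complexity bound.

Section 2 collects notation and facts about definable functions. Section 3 recalls the result of [1] and explains why its iteration must be changed. Section 4 develops and analyzes the method, and Section 5 deduces the main theorems. Two auxiliary lemmas are proved in the appendices.

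## 2. The Stiefel Manifold and Definable Functions

We write $|\cdot|$ for the Euclidean and Frobenius norms and $\|\cdot\|$ for operator norms. A function on $\mathbb R^d$ is *$L$-smooth* if its gradient exists and is $L$-Lipschitz. An *evaluation* returns the value and the gradient at one point. Arithmetic is exact.

### 2.1. The Stiefel Manifold

Let $S_{n,k}=\{X\in\mathbb R^{n\times k}:X^TX=I_k\}$. As in [1], $\nabla f(X)$ is the matrix $W$ with $W^TX+X^TW=0$ that represents the derivative of $f$ in the Frobenius pairing. Its dual norm in the canonical metric is given by
$$\|W\|_{g*}^2=|W|^2+|X^TW|^2 .$$
We call $f:S_{n,k}\to\mathbb R$ *$L$-smooth* if $f$ and $\nabla f$ are both $L$-Lipschitz in the Frobenius norm.

If $\operatorname{dist}(Z,S_{n,k})<1$, the nearest point of $S_{n,k}$ is $\pi(Z)=Z(Z^TZ)^{-1/2}$. The map $\pi$ is analytic and semialgebraic, and $\pi(OZ)=O\pi(Z)$ for every orthogonal $O$.

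### 2.2. Definable Functions

An *o-minimal structure* is a collection of subsets of the spaces $\mathbb R^d$, called *definable*, that contains the semialgebraic sets and is closed under Boolean operations, products and projections. Its only subsets of $\mathbb R$ must be finite unions of points and intervals. A map is definable if its graph is. A family $(f_a)$ with finitely many real parameters is definable if $(a,x)\mapsto f_a(x)$ is.

The *globally subanalytic* sets form such a structure. It contains all semialgebraic functions and all real analytic functions on $S_{n,k}$. A larger structure also contains $\exp$ and $\log$ on their whole domains. We use cell decomposition and the following standard facts [20, 21].

- A first-order formula applied to a definable family, possibly with extra real parameters, gives a definable family. Points in non-empty definable sets can be chosen definably.
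- In a definable family of subsets of $\mathbb R$, the number of components is bounded.
- Given $p$ and a definable family of functions of one variable, each domain splits into boundedly many points and open intervals, and on each interval the function is $C^p$ and monotone.
- A definable map on $\mathbb R^d$ is $C^2$ outside a closed definable null set.

The constants $C,c,m,A$ depend only on the family, including its dimension, and on the integer $p_0$ below when it occurs. The same applies to the words "bounded" and "small". The quantities $\epsilon,\rho,\theta,h,v$ introduced later are treated as extra parameters, so the constants do not depend on them.

**Lemma 2.1.** *Let $\Omega$ range over a definable family of subsets of a fixed cube in $\mathbb R^d$.*

*(a) For $0<r\le1$, the $r$-neighborhood of $\Omega$ has volume at most $\operatorname{vol}\Omega+Cr$.*

*(b) There is a power of two $M_0$ such that, for every $r>0$, if $\Omega\supset\{r,2r,\dots,M_0r\}^d$ then $\operatorname{vol}\Omega\ge r^d$.*

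*Proof.* See Appendix A. ∎

**Lemma 2.2.** *Let $\eta$ range over a definable family of functions from bounded open intervals to $[-1,1]$. Let $p_0$ be a positive integer; if the family is globally subanalytic, $p_0=\infty$ is also allowed. Then each $\eta$ has a set $E$ of at most $m$ points, including the endpoints of its domain, off which it is $C^{p_0}$ and*
$$|\eta^{(p)}(s)|\le p!\,\big(A/\operatorname{dist}(s,E)\big)^p\quad\text{for all integers }1\le p\le p_0 .$$

*Proof.* See Appendix B. ∎

## 3. Restarted Accelerated Gradient Descent

Nesterov's iteration is
$$x_0=y_0,\qquad x_{t+1}=y_t-\gamma_t\nabla f(y_t),\qquad y_{t+1}=x_{t+1}+\alpha_t(x_{t+1}-x_t). \tag{3.1}$$
In [1] it is restarted from $x_t$ whenever
$$f(x_{t+1})>f(x_t)-c_R\gamma_t|\nabla f(y_t)|^2, \tag{3.2}$$
where $0<c_R\le 1/2$.

**Theorem 3.1** (Siegel [1, Section 4.1]). *Let $f$ be $L$-smooth on $\mathbb R^d$ and bounded below. Suppose the step sizes are non-increasing, bounded away from zero, and satisfy $f(x_{t+1})\le f(y_t)-\frac{\gamma_t}{2}|\nabla f(y_t)|^2$. Then the restarted iteration satisfies $\nabla f(x_t)\to0$.*

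The following semialgebraic family shows what rates are possible. Let $\chi(u)=3u^2-2u^3$ on $[0,1]$, extended by $0$ on the left and by $1$ on the right. For $0<\epsilon\le1$ and $N=\lfloor1/\epsilon\rfloor$, put
$$f_{a,\epsilon}(x)=2\epsilon x\,\big(2\chi(x-a)-1\big),\qquad a=0,\dots,N-1 .$$
These functions are $36$-smooth, vanish at $0$, and are bounded below by $-2$. They equal $-2\epsilon x$ for $x\le a$ and $2\epsilon x$ for $x\ge a+1$. Thus $|f_{a,\epsilon}'|\le\epsilon$ is possible only in $(a,a+1)$.

Start (3.1) at $0$, with $\gamma_t\le1$, $\alpha_t\in[0,1]$ and any restart rule. Until the iterates pass $a$, we have $x_{t+1}-x_t\le2\epsilon(t+1)$. For $a=N-1$, the iteration therefore needs $\Omega(\epsilon^{-1/2})$ steps. A polylogarithmic bound requires a different momentum step.

Moreover, an evaluation outside $(a,a+1)$ reveals only the side on which this interval lies. Under such answers, a deterministic method with $T$ evaluations has fewer than $2^{T+1}$ possible query and output points. Each of the $N$ intervals must contain one of them, so $T\ge\log_2N-1$. This is the usual binary search bound (compare [22]).

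## 4. Acceleration with Higher-Order Momentum

We first treat a normalized problem. Let $Q=[-1,1]^d$, and assume
$$F\text{ is $1$-smooth on }\mathbb R^d,\qquad x_0\in Q,\qquad F>F(x_0)\text{ on }\partial Q,\qquad 0<\epsilon\le\tfrac14 . \tag{4.1}$$
Then $F|_Q$ has an interior minimizer. Hence $|\nabla F|\le2\sqrt d$ and $F-\min_QF\le2d$ on $Q$.

Write $x=(w,s)\in\mathbb R^{d-1}\times\mathbb R$ and $G=\nabla_wF$. We would like to descend to the ravine $\{G=0\}$ and then move along it. There are two difficulties. The ravine need not be a curve, so we tilt $F$ by a small linear term. The ravine may also be narrow and curved, so we extrapolate with polynomials of high degree.

Set
$$\sigma=\frac{\epsilon^2}{8d},\qquad h=\epsilon^3,\qquad \rho=\epsilon^{2d+2},\qquad \theta=2^{-q},$$
where $q$ is the least power of two with $2^{-q}\le\rho^{10}$. Then $\rho^{20}<\theta\le\rho^{10}$ and $q\le C\log(1/\epsilon)$. For a *tilt* $v\in[0,\sigma]^{d-1}$, put
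$$g(w,s)=F(w,s)-\langle v,w\rangle .$$
Note that $|g-F|\le\epsilon^2/8$ on $Q$. When $d=1$, the variables $w$ and $v$ are absent and all conditions on them are vacuous.

### 4.1. Extrapolation Along a Ravine

The following procedure starts without momentum and attempts a step $\ell$ in the variable $s$. It doubles the number of interpolation points at each stage. The step lengths of the stages are $\ell_p=2\theta^{1/p}\ell$, so that $\ell_q=\ell$.

**Algorithm 1:** $\mathrm{Extrapolate}((w,s),\ell,v)$.

Let $P$ be the constant polynomial $w$. For $p=1,2,4,\dots,q$, do the following.

1. *Predict.* For $j=1,\dots,p$, set $s_j=s+j\ell_p/p$ and $w_j=P(s_j)$.
2. *Correct.* For each $j$, form the matrix $H$ with columns $(G(w_j+\theta e_i,s_j)-G(w_j,s_j))/\theta$. If $H$ is singular, stop and report failure. Otherwise keep $H$ fixed and repeat eleven times
$$w_j\leftarrow w_j-H^{-1}\big(G(w_j,s_j)-v\big).$$
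3. *Update.* Replace $P$ by the polynomial of degree less than $p$ with $P(s_j)=w_j$ for all $j$.

Return $(w_q,s+\ell)$.

One call uses at most $Cq$ evaluations and $Cq^2$ arithmetic operations.

### 4.2. The Restart Scheme

We accept an extrapolated point $x^+$ if
$$x^+\in Q,\qquad g(x^+)\le g(x),\qquad |G(x^+)-v|\le\theta,\qquad \ell\,\partial_sF(x^+)<0. \tag{4.2}$$
The second and fourth conditions are analogues of the function and gradient restart tests of [3].

**Algorithm 2:** $\mathrm{Descend}(F,x_0,\epsilon)$.

Set $x=x_0$. Return $x$ as soon as the current point satisfies $|\nabla F(x)|\le\epsilon$; in dimension zero, return immediately.

For $M=1,2,4,\dots$, and for each $v\in\{\sigma/M,2\sigma/M,\dots,\sigma\}^{d-1}$ in turn, perform $M$ *rounds*. A round consists of four steps.

1. Set $x\leftarrow x-\nabla F(x)$.
2. With $x=(w,s)$, set $w\leftarrow\mathrm{Descend}(g(\cdot,s),w,\theta)$.
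3. Set $\ell\leftarrow-\operatorname{sign}\partial_sF(x)$.
4. Perform $Mq$ *trials*. In each trial compute $x^+=\mathrm{Extrapolate}(x,\ell,v)$. If this succeeds and (4.2) holds, set $x\leftarrow x^+$ and $\ell\leftarrow2\ell$. Otherwise keep $x$ and set $\ell\leftarrow\ell/2$.

After step 2 and before every trial, we have $|G(x)-v|\le\theta$, and hence $|G(x)|\le\epsilon/4$. Therefore every trial starts with
$$|\partial_sF(x)|>\tfrac34\epsilon,\qquad \ell\,\partial_sF(x)<0. \tag{4.3}$$

The next lemma does not use definability.

**Lemma 4.1.** *Under (4.1), Algorithm 2 terminates within $8d/\epsilon^2+1$ rounds. Its output $x\in Q$ satisfies $F(x)\le F(x_0)$ and $|\nabla F(x)|\le\epsilon$. In each round, the following hold.*

*(a) The function $g$ decreases by at least $\epsilon^2/4$ in step 1 and does not increase afterwards.*

*(b) If $x'$ is the result of step 1, then every $z\in Q$ with $g(z)\le g(x')$ has distance at least $\epsilon^2/(8\sqrt d)$ from $\partial Q$.*

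*Proof.* We use induction on $d$. Suppose a round begins at $x\in Q$ with $F(x)\le F(x_0)$ and $|\nabla F(x)|>\epsilon$. Smoothness gives
$$F(x-\tau\nabla F(x))\le F(x)-\tfrac\tau2|\nabla F(x)|^2\qquad(0\le\tau\le1).$$
This segment cannot meet $\partial Q$. Hence $x'\in Q$ and $F(x')\le F(x)-\epsilon^2/2$.

Since $|g-F|\le\epsilon^2/8$, we obtain $g(x')\le g(x)-\epsilon^2/4$. For the same reason, every $z\in Q$ with $g(z)\le g(x')$ satisfies
$$F(z)\le F(x)-\epsilon^2/4. \tag{4.4}$$
As $F$ is $2\sqrt d$-Lipschitz on $Q$, this proves (b). In particular, the recursive call satisfies (4.1). By induction it terminates, stays in the cube and does not increase $g$. By (4.2), the same is true of the trials, which proves (a).

By (4.4), each completed round lowers $F$ by at least $\epsilon^2/4$. The total possible decrease is at most $2d$. ∎

### 4.3. Choice of the Tilt

For the rest of this section, $F$ belongs to a fixed definable family. We take $p_0=\infty$ if the family is globally subanalytic, and otherwise fix an integer $p_0\ge24$.

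Call $x\in Q$ *regular* if $G$ is $C^2$ with $\|D^2G\|\le1/\rho$ on the open ball of radius $\rho$ about $x$, and $D_wG(x)$ is invertible with $\|D_wG(x)^{-1}\|\le1/\rho$. Define
$$B_v=\{s:\text{ some non-regular }(w,s)\in Q\text{ has }|G(w,s)-v|\le\theta\}.$$
Call $v$ *good* if $B_v$ contains no interval of length $h$.

**Lemma 4.2.** *There is a power of two $M_0$ such that, for small $\epsilon$, every grid of tilts in Algorithm 2 with $M\ge M_0$ contains a good tilt.*

*Proof.* For $d=1$ every point is regular, so let $d\ge2$. The entries of $DG$ are bounded by $1$. On almost every line parallel to an axis, they are defined except at boundedly many points and have boundedly many intervals of monotonicity. Fubini's theorem gives
$$\int_{2Q}\|D^2G\|\le C.$$
Thus the set of points of $2Q$ near which $G$ is not $C^2$, or at which $\|D^2G\|>1/\rho$, has volume at most $C\rho$. By Lemma 2.1(a), its $\rho$-neighborhood $\Omega$ also has volume at most $C\rho$.

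The Lipschitz map $\Psi(w,s)=(G(w,s),s)$ has Jacobian $|\det D_wG|\le1$ almost everywhere. At a non-regular point outside $\Omega$, the matrix $D_wG$ has a singular value below $\rho$, so the Jacobian is at most $\rho$. By the area formula, the image of the non-regular points under $\Psi$ has volume at most $C\rho$. Another application of Lemma 2.1(a) gives
$$\operatorname{vol}\{(v,s):s\in B_v\}\le C(\rho+\theta)\le C\rho .$$
The tilts that are not good therefore form a definable set of volume at most $C\rho/h=C\epsilon^{2d-1}$.

Take $M_0$ from Lemma 2.1(b) for this family of sets. For small $\epsilon$, we have $C\epsilon^{2d-1}<(\sigma/M_0)^{d-1}$. Hence the grid with $M=M_0$ contains a good tilt. All later grids contain this grid. ∎

Fix a good tilt, and consider
$$\Gamma=\{(w,s)\in Q:\ G(w,s)=v,\ s\notin B_v\}.$$
All points of $\Gamma$ are regular. Its fibers over $s$ are therefore discrete and, being definable, finite.

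Apply cell decomposition with the variables ordered as parameters, $s$, $w$. It splits $\Gamma$ into boundedly many points and *branches*, which are graphs of continuous maps $w=\eta(s)$ over open intervals. The branches form a definable family. We choose the decomposition so that $\partial_sF-\epsilon/4$ and $\partial_sF+\epsilon/4$ have constant signs along each branch.

Let $E$ consist of $\pm1$, the boundary points of $B_v$, the $s$-coordinates of the point cells, and the points given by Lemma 2.2 for every coordinate of every branch. We also include the endpoints of all branch domains. Then $E$ has at most $m$ elements. Write
$$\delta(s)=\operatorname{dist}(s,E).$$

Suppose $s\in[-1,1]$ and $\delta(s)>h$. Since $v$ is good, $s\notin B_v$. Every point of $\Gamma$ above $s$ lies on a branch $\eta$ defined throughout $(s-\delta(s),s+\delta(s))$. After enlarging $A\ge1$, we have
$$|\eta^{(p)}(s')|\le p!\,\big(A/\delta(s)\big)^p\qquad\text{for }|s'-s|\le\delta(s)/2,\quad 1\le p\le p_0. \tag{4.5}$$

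### 4.4. Accuracy of the Extrapolation

Put
$$\lambda=\frac{\theta^{3/p_0}}{2A},$$
which equals $1/(2A)$ when $p_0=\infty$. The next lemma shows that a single trial can cover a fraction $\lambda$ of the distance to $E$, however narrow the ravine is.

**Lemma 4.3.** *Let $\epsilon$ be small and let $v$ be good. A trial from $x=(w,s)$ is accepted whenever*
$$\delta(s)>h\qquad\text{and}\qquad\theta^{1/2}\le|\ell|\le\lambda\delta(s).$$

*Proof.* *Locating the branch.* Since $s\notin B_v$ and $|G(x)-v|\le\theta$, the point $x$ is regular. Consider the map
$$w'\mapsto w'-D_wG(x)^{-1}\big(G(w',s)-v\big)$$
on the closed ball of radius $2\theta/\rho$ about $w$. Its derivative has norm at most $2\theta/\rho^3\le1/2$, and it moves the center by at most $\theta/\rho$. It therefore has a fixed point in this ball. By Lemma 4.1(b), the corresponding point lies in $Q$. Thus some branch satisfies
$$|w-\eta(s)|\le2\theta/\rho\le\theta^{1/2}. \tag{4.6}$$

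*The correction.* Suppose a predicted point $w_j$ is within $2\theta^{1/2}$ of $\eta(s_j)$. The point $(\eta(s_j),s_j)$ is regular; let $J$ be $D_wG$ at this point. On the ball of radius $3\theta^{1/2}$ about $\eta(s_j)$, we have $\|D_wG(\cdot,s_j)-J\|\le3\theta^{1/2}/\rho$.

Each column of $H$ is an average of the corresponding column of $D_wG$ over a segment in this ball. Hence $\|H-J\|\le3\sqrt d\,\theta^{1/2}/\rho$. For small $\epsilon$, it follows that $\|H^{-1}\|\le2/\rho$ and that, on the ball,
$$\|I-H^{-1}D_wG\|\le12\sqrt d\,\theta^{1/2}/\rho^2\le\theta^{1/4}.$$
After eleven corrections,
$$|w_j-\eta(s_j)|\le2\theta^{1/2+11/4}\le\theta^3. \tag{4.7}$$

*The prediction.* Let $I_p$ be the segment from $s$ to $s+\ell_p$. It lies in the range of (4.5), and $A|\ell_p|/\delta(s)\le\theta^{1/p}$. We claim that the predictor used at stage $p$ is within $2\theta^{1/2}$ of $\eta$ on $I_p$. For $p=1$, (4.5) and (4.6) bound the error by $\theta^{1/2}+\theta$.

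Assume the claim for some $p\le q/2$, so that (4.7) holds at the nodes of stage $p$. Let $\mathcal I$ denote interpolation at these nodes. On $I_{2p}$, the sum of the absolute values of the Lagrange basis polynomials is at most
$$\sum_{j=1}^p\frac{(p\,\ell_{2p}/\ell_p)^{p-1}}{(j-1)!\,(p-j)!}=\frac{(2p)^{p-1}}{(p-1)!}\,\theta^{-(p-1)/(2p)}\le8^p\theta^{-1/2}\le\theta^{-2}. \tag{4.8}$$
So the new predictor differs from $\mathcal I\eta$ by at most $\theta$ on $I_{2p}$.

If $p\le p_0$, apply the interpolation remainder formula to each scalar projection of $\eta$. This gives
$$|\mathcal I\eta-\eta|\le\big(A|\ell_{2p}|/\delta(s)\big)^p\le\theta^{1/2}\quad\text{on }I_{2p}.$$
If $p>p_0$, let $T$ be the Taylor polynomial of $\eta$ at $s$ of degree $p_0-1$. Then $|\eta-T|\le(A\lambda)^{p_0}\le\theta^3/2$ on $I_{2p}$. Since $\mathcal IT=T$, (4.8) gives
$$|\mathcal I\eta-\eta|\le(1+\theta^{-2})\theta^3/2\le\theta.$$
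In both cases the claim follows for $2p$. Consequently, Algorithm 1 returns a point $x^+$ that has the same last coordinate as $x^*=(\eta(s+\ell),s+\ell)$ and satisfies $|x^+-x^*|\le\theta^3$.

*The acceptance test.* By (4.3) and (4.6), the derivative $\partial_sF$ at $(\eta(s),s)$ has magnitude greater than $\epsilon/4$ and sign opposite to $\ell$. By the choice of branches, this holds along all of $\eta$. The last two conditions in (4.2) now follow from $|x^+-x^*|\le\theta^3$.

Along the branch, $\nabla_wg=0$ and $\frac{d}{ds}g(\eta(s),s)=\partial_sF$. Smoothness and (4.6) give
$$g(x^*)\le g(x)+\tfrac12\theta-\tfrac14\epsilon|\ell|\le g(x)-\theta,$$
and so $g(x^+)\le g(x^*)+\theta^6/2\le g(x)$. Finally, Lemma 4.1(b) applied to $x^*$ shows that $x^+\in Q$. ∎

### 4.5. Counting the Restarts

**Proposition 4.4.** *Let $F$ belong to a definable family and satisfy (4.1).*

*(a) If the family is globally subanalytic, Algorithm 2 uses at most $C\log^2(1/\epsilon)$ evaluations and $C\log^3(1/\epsilon)$ arithmetic operations.*

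*(b) In general, for every $\beta>0$, both counts are at most $C_\beta\epsilon^{-\beta}$.*

*Proof.* First let $\epsilon$ be small and let $v$ be good. Define
$$\Sigma=\{(w,s)\in Q:\ |G(w,s)-v|\le\theta,\ \delta(s)\le h\}.$$

*If $M\ge C/\lambda$, every completed round with tilt $v$ visits $\Sigma$ after step 2.* Suppose instead that $\delta(s)>h$ at the start of every trial of such a round. We show that at those times
$$|\ell|\ge\lambda\delta(s)/2. \tag{4.9}$$
This holds initially, because $|\ell|=1$ and $\delta\le1$. Whenever it holds, $|\ell|\ge\lambda h/2\ge\theta^{1/2}$, since $p_0\ge24$ and $\epsilon$ is small. By Lemma 4.3, a rejection then implies $|\ell|>\lambda\delta(s)$, so halving $\ell$ preserves (4.9). An acceptance increases $\delta$ by at most $|\ell|$ and doubles $|\ell|$, so it also preserves (4.9).

The sign of $\ell$ is fixed during the round, so the accepted steps cover non-overlapping subintervals of $[-1,1]$. The function $\delta$ is $1$-Lipschitz. By (4.9), each of these subintervals contributes at least $\lambda/4$ to
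$$\int_{-1}^1\frac{ds}{\max(\delta(s),h)}\le2m\big(1+\log(1/h)\big)\le Cq .$$
There are thus at most $Cq/\lambda$ acceptances. Since $|\ell|\ge2^{-q/2}$ before every trial, the number of rejections exceeds the number of acceptances by at most $q$. For $M\ge C/\lambda$ with a suitable $C$, this contradicts the fact that the round has $Mq$ trials.

*Only boundedly many rounds in a run with tilt $v$ can visit $\Sigma$ after step 2.* For $u\in g(\Sigma)$, choose definably a point $(w(u),s(u))\in\Sigma$ at which $g=u$. Apart from boundedly many points, $g(\Sigma)$ splits into boundedly many intervals on which all coordinates of this curve are $C^1$ and monotone. On each interval, differentiation gives
$$1\le\theta|w'(u)|+2\sqrt d\,|s'(u)|.$$
There $\int|w'|\le2d$. Also $\int|s'|\le2mh$, because $s$ is monotone and stays in $\{\delta\le h\}$.

Hence $g(\Sigma)$ has boundedly many components, and their total length is at most $C(\theta+h)<\epsilon^2/4$. By Lemma 4.1(a), values of $g$ attained after step 2 of different rounds of the run differ by at least $\epsilon^2/4$. They must therefore lie in different components, which proves the assertion.

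*The total cost.* Together with Lemma 4.2, these two assertions show that the algorithm terminates with $M\le C/\lambda$. It performs $M^d$ rounds for each value of $M$, and so at most $C\lambda^{-d}$ rounds altogether. If $\epsilon$ is not small, Lemma 4.1 bounds the number of rounds, and hence $M$, by a constant. The same estimates therefore hold for all $\epsilon\le1/4$.

The functions $g(\cdot,s)$ passed to the recursive calls form one definable family in dimension $d-1$. Let $N_d$ and $N_{d-1}$ be the worst-case numbers of evaluations for the two families. We have shown that
$$N_d(\epsilon)\le C\lambda^{-d}\big(N_{d-1}(\theta)+q^2/\lambda\big),\qquad \theta>\epsilon^{40(d+1)}. \tag{4.10}$$
The number of arithmetic operations satisfies the same recursion, with $q^3$ in place of $q^2$.

In case (a), $\lambda$ is a constant, and induction on $d$ proves the claim. In case (b), $\lambda^{-1}\le C\epsilon^{-120(d+1)/p_0}$. Choose $p_0$ so large that $\lambda^{-d-1}\le C\epsilon^{-\beta/2}$, and use the induction hypothesis with exponent $\beta/(80(d+1))$. ∎

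## 5. Convergence Results

### 5.1. Euclidean Space

Let $f$ be $L$-smooth on $\mathbb R^d$, and let $\Delta>0$ satisfy $f(x_0)-\inf f\le\Delta$. The method takes $L$ and $\Delta$ as inputs. Given $\epsilon>0$ and a point $x$ with $f(x)\le f(x_0)$, put
$$R=\frac{4\Delta}{\epsilon},\qquad F(z)=\frac{f(x+Rz)+2\Delta|z|^2}{LR^2+4\Delta},\qquad \epsilon'=\frac{\Delta}{LR^2+4\Delta},$$
and define
$$\mathcal D(x,\epsilon)=x+R\cdot\mathrm{Descend}(F,0,\epsilon').$$
Using $\mathcal D$ in place of the momentum step of (3.1) gives the iteration
$$y_j=\mathcal D\big(x_j,\,2^{-2^j}\sqrt{L\Delta}\big),\qquad x_{j+1}=y_j-\tfrac1L\nabla f(y_j). \tag{5.1}$$
We write $x(t)$ for the latest iterate $x_j$ available after $t$ evaluations, counting all evaluations made inside $\mathcal D$.

**Theorem 5.1.** *Let $f$, $L$ and $\Delta$ be as above.*

*(a) The point $y=\mathcal D(x,\epsilon)$ is computed in finitely many steps, and satisfies $f(y)\le f(x)$ and $|\nabla f(y)|\le\epsilon$. The iteration (5.1) never triggers the test (3.2), and $\nabla f(x_j)\to0$.*

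*(b) If $f$ belongs to a globally subanalytic family, then $\mathcal D(x,\epsilon)$ uses at most $C\log^2(2+L\Delta/\epsilon^2)$ evaluations and $C\log^3(2+L\Delta/\epsilon^2)$ arithmetic operations. Moreover, for all $t\ge1$,*
$$|\nabla f(x(t))|\le C\sqrt{L\Delta}\;e^{-c\sqrt t}.$$

*(c) If $f$ belongs to a family definable in any o-minimal structure, then for all $r>0$ and $t\ge1$,*
$$|\nabla f(x(t))|\le C_r\sqrt{L\Delta}\;t^{-r}.$$

*The constants depend only on the family and, in (c), on $r$.*

*Proof.* The function $F$ is $1$-smooth, and $\epsilon'=(4+16L\Delta/\epsilon^2)^{-1}\le1/4$. On $\partial Q$, the numerator of $F$ is at least $f(x)+\Delta$. Thus (4.1) holds.

By Lemma 4.1, the output $z$ satisfies $F(z)\le F(0)$. This implies $f(y)\le f(x)$ and $|z|^2\le1/2$. The bound $|\nabla F(z)|\le\epsilon'$ then gives
$$R\,|\nabla f(y)|\le\Delta+4\Delta|z|\le4\Delta ,$$
so $|\nabla f(y)|\le\epsilon$. Smoothness yields
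$$f(x_{j+1})\le f(x_j)-\tfrac1{2L}|\nabla f(y_j)|^2,\qquad |\nabla f(x_{j+1})|\le2\cdot2^{-2^j}\sqrt{L\Delta}. \tag{5.2}$$
This proves (a).

The functions $F$ form a definable family, with $x,R,L,\Delta$ as extra parameters. Proposition 4.4 gives the costs in (b). If $x(t)=x_{j+1}$, then $x_{j+2}$ has not yet been computed. Summing the costs gives $t\le C4^j$ in case (b). In case (c) it gives $t\le C_\beta2^{\beta2^j}$ for every $\beta>0$. Substituting into (5.2) proves both rates.

If $x(t)=x_0$, then $t$ is bounded, and the rates follow from $|\nabla f(x_0)|\le\sqrt{2L\Delta}$. ∎

### 5.2. The Stiefel Manifold

**Theorem 5.2.** *There is a deterministic method with the following properties. Given $L$, an $L$-smooth function $f$ on $S_{n,k}$, a point $X_0\in S_{n,k}$ and $\epsilon>0$, it evaluates $f$ only on $S_{n,k}$ and returns $X\in S_{n,k}$ with*
$$f(X)\le f(X_0),\qquad\|\nabla f(X)\|_{g*}\le\epsilon .$$
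*If $f$ belongs to a globally subanalytic family, it uses at most $C\log^2(2+L/\epsilon)$ evaluations.*

*Run the method repeatedly from its last output, with tolerances $2^{-2^j}L$, and let $X(t)$ be the latest point after $t$ evaluations. Then $\|\nabla f(X(t))\|_{g*}\to0$. This norm is at most $CLe^{-c\sqrt t}$ for a globally subanalytic family. For an arbitrary definable family, it is at most $C_rLt^{-r}$ for every $r>0$.*

*Proof.* After dividing $f$ by $L$, we may assume $L=1$. Write $D(Z)=\operatorname{dist}(Z,S_{n,k})$. For $D(Z)<1$, put
$$u(Z)=f(\pi(Z))-f(X_0)+(8\sqrt k+4)D(Z)^2 .$$
The values of $f$ differ by at most $2\sqrt k$. Hence $u\ge-2\sqrt k$, and $u\ge1$ wherever $D\ge1/2$.

Let $\phi(u)$ equal $u$ for $u\le0$, $u-u^2/2$ on $[0,1]$, and $1/2$ for $u\ge1$. Define $\tilde f=\phi\circ u$ where $D<1$, and $\tilde f=1/2$ elsewhere. The maps $\pi$ and $D^2$ are analytic near the compact set $\{D\le3/4\}$. Thus $\tilde f$ is $\tilde L$-smooth on $\mathbb R^{n\times k}$, with $\tilde L$ depending only on $n$ and $k$.

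An evaluation of $\tilde f$ requires at most one evaluation of $f$. If $f$ ranges over a definable family, then so does $\tilde f$, in the same structure.

Apply Theorem 5.1 to $\tilde f$ with $\Delta=2\sqrt k$. Set $Z=\mathcal D(X_0,\epsilon/3)$ and $X=\pi(Z)$. Since $\tilde f(Z)\le0$, we have $D(Z)<1/2$, $f(X)\le f(X_0)$ and $\nabla\tilde f(Z)=\nabla u(Z)$.

Let $W=\nabla f(X)$ and $K=WX^T-XW^T$. Since $X^TW$ is skew-symmetric,
$$KX=(I+XX^T)W,\qquad |K|^2=2\|W\|_{g*}^2 .$$
The orthogonal matrices $e^{\tau K}$ preserve $D$ and commute with $\pi$. Differentiating $u(e^{\tau K}Z)$ at $\tau=0$ and using $\|Z\|\le3/2$, we obtain
$$\|W\|_{g*}^2=\langle W,KX\rangle=\langle\nabla u(Z),KZ\rangle\le\frac\epsilon3\cdot\frac32\cdot\sqrt2\,\|W\|_{g*}.$$
Hence $\|W\|_{g*}\le\epsilon$. The cost bound follows from Theorem 5.1. The rates follow by summing the costs of the successive calls, as in its proof. ∎

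In particular, the rate $O(e^{-c\sqrt t})$ holds for every real analytic function on $S_{n,k}$. For polynomial objectives, the constants depend only on $n$, $k$ and the degree. They are therefore the same for all the Brockett costs on $S_{n,k}$ considered in [1], whatever the eigenvalue gaps.

### 5.3. Non-smooth Objectives

Smoothing an $\ell^1$ penalty, as in compressed modes, is one source of ill-conditioning named in [1]. In our bound, the smoothing parameter appears only inside a logarithm. Let $\Pi_X$ denote the orthogonal projection onto the tangent space at $X$.

**Corollary 5.3.** *Let $f$ be $L$-smooth and globally subanalytic on $S_{n,k}$, and let $\mu>0$ and $0<\epsilon\le1$. With $C\log^2(2+(L+\mu)/\epsilon^2)$ evaluations, one can find an approximate stationary point $X\in S_{n,k}$ of $f(X)+\mu\sum_{i,j}|X_{ij}|$ in the following sense. There is a matrix $\Xi$ with*
$$|\Xi_{ij}|\le1,\qquad \Xi_{ij}=\operatorname{sign}X_{ij}\ \text{ if }|X_{ij}|\ge\epsilon,\qquad \|\nabla f(X)+\mu\Pi_X\Xi\|_{g*}\le\epsilon .$$

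*Proof.* Let $\psi_\epsilon$ be the Huber function, defined by $\psi_\epsilon(0)=0$ and $\psi_\epsilon'(u)=\max(-1,\min(1,u/\epsilon))$. As $\mu$ and $\epsilon$ vary, the functions $f(X)+\mu\sum_{i,j}\psi_\epsilon(X_{ij})$ form one globally subanalytic family. They are $(L+C\mu/\epsilon)$-smooth. Apply Theorem 5.2 and take $\Xi_{ij}=\psi_\epsilon'(X_{ij})$. ∎

## 6. Conclusion

With higher-order momentum, the qualitative guarantee of Theorem 3.1 becomes a global rate $O(e^{-c\sqrt t})$ for globally subanalytic objectives, both on Euclidean space and under orthogonality constraints. The rate is unaffected by ill-conditioning or degeneracy. Some structural hypothesis is needed, since for general smooth functions the query complexity is polynomial in $1/\epsilon$ already in dimension two [23].

The method does not have the low cost per iteration of [1]. It forms finite-difference matrices, and its recursion produces constants and precision requirements that grow rapidly with the dimension. We do not claim that it is competitive in practice. Section 3 gives a lower bound of order $\log(1/\epsilon)$ evaluations, and we leave open whether a method that does not know the family can attain it.

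## Appendix A. Proof of Lemma 2.1

(a) Put $\Omega_0=\Omega$ and $\Omega_i=\Omega_{i-1}+[-2r,2r]e_i$. These sets form definable families and lie in a fixed cube. A line parallel to $e_i$ meets $\Omega_{i-1}$ in at most $m$ components. Passing to $\Omega_i$ therefore adds length at most $4mr$ on that line. By Fubini's theorem, $\operatorname{vol}\Omega_i\le\operatorname{vol}\Omega_{i-1}+Cr$. The set $\Omega_d$ contains the $r$-neighborhood of $\Omega$.

(b) Put $\Omega_d=\Omega$. For $i=d,\dots,1$, let $\Omega_{i-1}\subset\mathbb R^{i-1}$ be the set of points above which the fiber of $\Omega_i$ contains an interval of length $r$. With $r$ as a parameter, these sets form definable families. Choose a power of two $M_0$ larger than the number of components of any of their fibers.

Suppose $\Omega_i$ contains $\{r,\dots,M_0r\}^i$. Above each point of $\{r,\dots,M_0r\}^{i-1}$, two grid points lie in the same component of the fiber. Hence $\Omega_{i-1}$ contains $\{r,\dots,M_0r\}^{i-1}$. By induction, $\Omega_0$ is the one-point space, which has volume $1$. Fubini's theorem gives $\operatorname{vol}\Omega_i\ge r\operatorname{vol}\Omega_{i-1}$, and so $\operatorname{vol}\Omega\ge r^d$. ∎

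## Appendix B. Proof of Lemma 2.2

First let $p_0$ be finite. Choose $E$ of bounded size so that, between consecutive points of $E$, the function $\eta$ is $C^{p_0}$ and each $|\eta^{(p)}|$ with $p\le p_0$ is monotone. Let $\delta=\operatorname{dist}(s,E)$. On one side of $s$, we have $|\eta^{(p)}|\ge|\eta^{(p)}(s)|$ throughout an interval of length $\delta/2$.

Take the $p$-th finite difference of $\eta$ on this interval, with spacing $\delta/(2p)$. Its absolute value is at most $2^p$. By the mean value theorem for differences, it is also at least $(\delta/(2p))^p|\eta^{(p)}(s)|$. Hence
$$|\eta^{(p)}(s)|\le(4p/\delta)^p\le p!\,(12/\delta)^p .$$

For $p_0=\infty$, we use the preparation theorem of Parusiński and Lion–Rolin [24, 25], in the following form. The domain of a globally subanalytic function $\eta(a,s)$ is a finite union of cells. The fibers of each cell over $a$ are either all points or all open intervals. On each cell of the second kind,
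$$\eta(a,s)=b(a)\,|s-\vartheta(a)|^{r}\,U(\varphi(a,s)),\qquad \varphi_i(a,s)=b_i(a)\,|s-\vartheta(a)|^{r_i}.$$
Here the exponents are rational, $s\ne\vartheta(a)$ on the cell, and $\varphi$ is bounded. The function $U$ is real analytic and has no zeros on a neighborhood of the closure of the image of $\varphi$.

For a given $a$, let $E$ consist of the point fibers and the endpoints of the interval fibers. Fix $s$ in an interval fiber. Since $\vartheta(a)$ lies outside that fiber, $|s-\vartheta(a)|\ge\operatorname{dist}(s,E)$.

For complex $z$ with $|z-s|\le c|s-\vartheta(a)|$, put
$$\zeta=\frac{z-\vartheta(a)}{s-\vartheta(a)}.$$
Then $|\zeta-1|\le c$, and for $c\le1/2$ the point $(\varphi_i(a,s)\zeta^{r_i})_i$ is within $Cc$ of $\varphi(a,s)$.

By compactness, $|U|$ is bounded away from zero on the image of $\varphi$, and $U$ has a bounded holomorphic extension to a fixed complex neighborhood of its closure. If $c$ is small enough, the function
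$$z\mapsto\eta(a,s)\,\zeta^{r}\,\frac{U\big((\varphi_i(a,s)\zeta^{r_i})_i\big)}{U(\varphi(a,s))}$$
is therefore holomorphic on this disc and bounded by $C$. It agrees with $\eta(a,\cdot)$ at real points near $s$. Cauchy's inequalities give
$$|\partial_s^p\eta(a,s)|\le C\,p!\,\big(c\operatorname{dist}(s,E)\big)^{-p}\qquad(p\ge1).$$
There are only finitely many cells, so one constant $A$ works for all of them. ∎
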